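# Guaranteed Payoff Optimization in POMDPs Has a Long-Horizon Limit at All but Countably Many Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the guaranteed payoff optimization (GPO) problem for partially-observable Markov decision processes (POMDPs), a policy must earn at least a threshold $t$ on every play and, subject to this, maximize its expected payoff. Without the threshold, the normalized optimum is known to converge as the discount factor tends to 1. We prove that in every finite POMDP the normalized GPO value also converges, at all but countably many thresholds, and that finite-horizon averages have the same limit there. Rewards need not be observable, and no ergodicity is assumed. Exceptional thresholds do occur, and the limit can strictly exceed the value of the corresponding mean-payoff problem. For fully-observable MDPs we determine the limit at every threshold other than the finitely many values of the underlying mean-payoff game. It is piecewise linear and, for rational data, exactly computable in polynomial time once that game is solved.

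## 1 Introduction

Planning in a POMDP usually starts with the choice of a discount factor or a horizon. Often this choice only expresses that the system will run for a long time. A theorem of Rosenberg, Solan and Vieille [RSV02] justifies the practice: the optimal normalized expected payoff converges as the horizon grows, and the limit is the same for discounted sums and for averages.

In safety-critical applications, good expected payoff is not enough. Chatterjee, Novotný, Pérez, Raskin and Žikelić [CNP+17] therefore introduced the GPO problem, where the expectation is maximized among policies that earn at least $t$ on every play. The optimum, as a function of $t$, tells a designer what each level of safety costs. We ask whether this trade-off stabilizes as the horizon grows.

The classical theory does not answer this. It produces one policy that is near-optimal for all long horizons, and under a guarantee no such policy need exist. A good policy may first build up a reserve, for a time proportional to the horizon, and only then take a risk. Moreover, the constraint concerns all plays, however unlikely. When rewards are hidden, the controller does not even know how much it has earned.

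Our main contributions are the following.

1. For every finite POMDP, the normalized GPO value converges at all but countably many thresholds, with the same limit for discounted and finite-horizon payoffs (Theorem 1). This also holds for the expectation of any Lipschitz utility of the payoff. The main tool is an online sampling lemma for min-plus matrix products (Proposition 2).
2. For fully-observable MDPs and expected payoff, we give a formula for the limit at all thresholds except the values of the underlying mean-payoff game. For rational data, comparing this limit exactly with a given number is in NP ∩ coNP (Theorem 2).

**Related Works.** The closest work is [CNP+17]. It poses two open problems: worst-case planning with unobservable rewards, and exact GPO in MDPs. Both concern a fixed discount factor. We study these two settings in the limit and make no claim about a fixed factor.

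The unconstrained theorem of [RSV02] was strengthened in [Ren11, VZ16, CSZ22]. With an opponent and hidden states, the limit value can fail to exist [Zil16a]. The Tauberian theorem of [Zil16b] transfers uniform convergence between discounted and average payoffs, but does not establish it. Sure guarantees were combined with expected mean payoff, under full observation, in [BFRR14]. Example 1 shows that this is not the limit of GPO. For the worst case alone, mean-payoff games with hidden rewards are undecidable [DDG+10], and [AGM24] obtains limit values for games on nonexpansive maps by subadditivity.

Several of our techniques are borrowed. Induction on ranks in a finite monoid goes back to Simon [Sim90], and Colcombet and Daviaud [CD13] used such factorizations to approximate normalized min-plus products. We also use inverse-probability weighting [HT52], compactness to bound waiting times as in [Ren11], and the doubling of variables from viscosity theory [CL83]. The games in Appendix A are related to weak approachability [Vie92].

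## 2 Preliminaries

**POMDPs.** A POMDP is a tuple $P=(S,\mathcal A,\delta,r,\mathcal Z,\mathcal O,\lambda)$. It has finite sets $S$, $\mathcal A$, $\mathcal Z$ of states, actions and observations, transition probabilities $\delta(s'|s,a)$, rewards $r(s,a)$, an observation function $\mathcal O:S\to\mathcal Z$, and an initial belief $\lambda$. Probabilistic observations can be encoded in the states. After shifting and scaling, we assume $0\le r\le1$.

**Words & Policies.** A *word* is a sequence $w=a_0o_1\dots a_{n-1}o_n$ of action–observation pairs, called *letters*, and $\mathit{len}(w)=n$. A path $s_0a_0\dots s_n$ *reads* $w$ if $\delta(s_{k+1}|s_k,a_k)>0$ and $\mathcal O(s_{k+1})=o_{k+1}$ for all $k$. We write $\Delta(B,w)$ for the set of last states of paths that start in $B$ and read $w$. A *history* is a word read from $\mathrm{Supp}(\lambda)$, and a *play* is an infinite path. A *policy* $\sigma$ maps words to distributions over actions. A play is *consistent* with $\sigma$ if each of its actions has positive probability after the word read so far.

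**Weighted Payoffs.** *Weights* are a summable sequence $\theta=(\theta_0,\theta_1,\dots)$ of nonnegative reals. Finite sequences are padded with zeros. We write $\|\theta\|$ for the $\ell^1$ norm, $\theta_{\ge k}=(\theta_k,\theta_{k+1},\dots)$, and
$$\mathsf{Pay}_\theta=\sum_k\theta_k\,r(s_k,a_k).$$
The *standard* weights are the discounted ones, $\theta_k=(1-\gamma)\gamma^k$, and the averages, $\theta_k=1/n$ for $k<n$. Limits as $\theta_0\to0$ range over both families together.

**Values.** The worst-case value $\mathit{wVal}_\theta(\sigma)$ is the infimum of $\mathsf{Pay}_\theta$ over consistent plays from $\mathrm{Supp}(\lambda)$. Fix a 1-Lipschitz *utility* $\varphi:\mathbb R\to[0,1]$ and let
$$\mathit{gVal}_\theta(t)=\sup\{\mathbb E^\sigma_\lambda[\varphi(\mathsf{Pay}_\theta)]\mid \mathit{wVal}_\theta(\sigma)\ge t\},\qquad \sup\emptyset=-\infty .$$
The GPO problem is the case where $\varphi(x)=x$ on $[0,1]$. The examples and Section 6 concern this case.

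**Example 1.** A robot earns $1/2$ per step. At any time it may attempt an upgrade, after which it earns 1 forever with probability $3/4$, and 0 forever otherwise. Let $0<t<1/2$. A guarantee of $t$ on the mean payoff forbids the upgrade, so that problem has value $1/2$. Likewise, a policy that meets the threshold for all $\gamma$ near 1 never upgrades. For a given $\gamma$, however, the robot can upgrade at the first time $k$ with $(1-\gamma^k)/2\ge t$. Thus the GPO value tends to $t+\frac34(1-2t)=\frac34-\frac t2>\frac12$.

**Example 2.** A machine has one of two hidden types and can be switched, once, to a second mode. Type 1 earns 1 per step before the switch and 0 after it. Type 2 does the opposite. Switching after $k$ steps gives payoffs $1-\gamma^k$ and $\gamma^k$. The threshold $1/2$ is therefore feasible exactly when $\gamma^k=1/2$ for some $k$, and $\mathit{gVal}_\theta(1/2)$ has no limit.

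**Main Result.** Oscillation as in Example 2 is confined to the jumps of a monotone function.

**Theorem 1.** *For every finite POMDP, every utility $\varphi$, and all $t'<t$,*
$$\liminf_{\theta_0\to0}\mathit{gVal}_\theta(t')\ \ge\ G(t):=\limsup_{\theta_0\to0}\mathit{gVal}_\theta(t),$$
*where $\theta$ ranges over standard weights. Hence $\mathit{gVal}_\theta(t)\to G(t)$ at every continuity point of the nonincreasing function $G:\mathbb R\to[-\infty,1]$, and thus at all but countably many $t$.*

## 3 Allowed Actions and Future Values

In [CNP+17] the guarantee is enforced by playing only *allowed* actions. To make this notion exact for hidden rewards, we track the least accumulated payoff separately for each state, as in [DDG+10].

**Min-Plus Matrices.** For a word $w$ and weights $\alpha$, let $M(w,\alpha)(s,s')$ be the minimum of $\sum_{k<\mathit{len}(w)}\alpha_kr(s_k,a_k)$ over paths from $s$ to $s'$ that read $w$, or $\infty$ if there is none. Concatenating weighted words corresponds to the min-plus product $\otimes$. The set of finite entries does not depend on $\alpha$, and we measure distances by the largest difference between finite entries. Then $\|M(w,\alpha)-M(w,\alpha')\|\le\|\alpha-\alpha'\|$. The distance between two products is at most the sum of the distances between their factors.

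**Future Values.** For $y\in(\mathbb R\cup\{\infty\})^S$ let
$$\mathit{fVal}_\theta(y)=\sup_\sigma\inf\,\bigl(y(s_0)+\mathsf{Pay}_\theta\bigr),$$
where the infimum ranges over consistent plays from all states $s_0$. This is monotone and 1-Lipschitz in $y$ and in $\theta$. Randomization only adds consistent plays, so splitting off the first step gives
$$\mathit{fVal}_\theta(y)=\max_a\min_o\ \mathit{fVal}_{\theta_{\ge1}}\bigl(y\otimes M(ao,\theta)\bigr).\tag{1}$$
If $\theta$ is nonincreasing and $k\le l$, then $\theta_{\ge k}-\theta_{\ge l}$ is nonnegative, and therefore
$$0\le \mathit{fVal}_{\theta_{\ge k}}(y)-\mathit{fVal}_{\theta_{\ge l}}(y)\le\theta_k+\dots+\theta_{l-1}\qquad(y\not\equiv\infty).\tag{2}$$

**Allowed Actions.** Let $y_\lambda$ be 0 on $\mathrm{Supp}(\lambda)$ and $\infty$ elsewhere. An action $a$ is *allowed for $t$* after a history $h$ of length $k$ if
$$\mathit{fVal}_{\theta_{\ge k+1}}\bigl(y_\lambda\otimes M(hao,\theta)\bigr)\ge t\quad\text{for all }o .$$

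**Lemma 1.** *Let $\theta$ be finitely supported. A policy has $\mathit{wVal}_\theta\ge t$ if and only if its consistent plays from $\mathrm{Supp}(\lambda)$ use only allowed actions. If $\mathit{fVal}_\theta(y_\lambda)\ge t$, then after every history of allowed actions some action is allowed.*

*Proof.* If $\sigma$ guarantees $t$ and may play $a$ after a consistent history $h$, its continuation after $hao$ witnesses the required inequality. Conversely, once the weights are exhausted, the inequality says that every path reading the current history has earned at least $t$. The last claim follows from (1) by induction. ∎

**Step Weights.** Weights are *$m$-step* if they consist of $m$ consecutive *pieces* of lengths $n_1\le\dots\le n_m$, where every entry of piece $j$ is $1/(mn_j)$. We write $\theta^{>j}$ for the tail formed by pieces $j+1,\dots,m$.

Suppose that $\alpha$ arises from $\theta$ by changing each length $n_j$ by at most $\kappa n_j$, keeping the values of the entries. The end of piece $j$ moves by at most $\kappa mn_j$ steps, and the weights drop there by at most $1/(mn_j)$. Hence
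$$\|\alpha-\theta\|\le\kappa m.\tag{3}$$
The same bound holds for tails.

Future values barely depend on the lengths of the pieces. We prove this in Appendix A.

**Proposition 1.** *For every $m$ and $\varepsilon>0$ there is $n_0$ such that any two $m$-step weights $\theta,\theta'$ whose pieces have length at least $n_0$ satisfy*
$$\mathit{fVal}_{\theta'^{>j}}(y)\ge\mathit{fVal}_{\theta^{>j}}(y)-\varepsilon\qquad\text{for all $y$ and all }0\le j\le m.$$

## 4 Sampling Histories

We will compress a long execution by moving all of its weight onto a few intervals. This must be done online, and it must approximately preserve the minimum over all hidden paths.

Sampling short intervals independently does not achieve this. Suppose that one hidden state is paid on action $a$, another on action $b$, and a path can move between them only on action $c$. On $(a^Lb^Lc)^n$ every path is paid about half of the time. But if each sampled interval lies within one run of $a$'s or $b$'s, and the intervals are separated by $c$'s, then some path earns nothing on the sample. The sample has to adapt to the scale $L$, which is not known in advance.

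A *sampler of rate $p$* reads a word and decides, before seeing each letter, whether to select its position. It uses private coins, and on every word it selects each position with probability exactly $p$. Let $\chi$ be the indicator of the selected positions. A *run* is a maximal interval of selected positions.

**Proposition 2.** *For every POMDP and $\varepsilon>0$ there is $J$ with the following property. Whenever $0<p\le1$ and $pN\ge J$, there is a sampler of rate $p$ such that, for every word $w$ of length at most $N$:*

1. *the expected number of runs is at most $J$;*
2. $\mathbb E\,\|M(w,\chi/p)-M(w,\mathbf 1)\|\le\varepsilon N$;
3. $\mathbb E\,\bigl|\sum_k(\chi_k/p-1)x_k\bigr|\le\varepsilon N$ *for every fixed* $x\in[0,1]^{\mathit{len}(w)}$.

The proof is in Appendix B. What matters is that $J$ depends on neither $p$ nor $N$.

## 5 Convergence of the GPO Value

We now turn a policy for a very long horizon into a policy for any shorter, but still long, horizon.

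**Proposition 3.** *For every $m$ there is $n_0$ such that the following holds. If $\theta$ and $\theta'$ are $m$-step weights with piece lengths $N_j$ and $n_j$, respectively, and $N_j\ge n_j\ge n_0$ for all $j$, then*
$$\mathit{gVal}_{\theta'}(t-5/m)\ge\mathit{gVal}_\theta(t)-6/m\qquad\text{for all }t.$$

*Proof.* Put $\varepsilon=1/m$, $\kappa=\varepsilon^2/3$ and $\varepsilon_1=\kappa\varepsilon^2$. Let $J_0$ be given by Proposition 2 for accuracy $\varepsilon_1$, and let $J=\lceil m^2J_0\rceil$. Fix $\sigma$ with $\mathit{wVal}_\theta(\sigma)\ge t$.

**Tagged policies.** A *tagged policy* plays $m$ phases. Each phase consists of $2J+1$ possibly empty *stretches*, alternately *idle* and *counted*, starting with an idle one. The policy chooses its actions and the ends of the stretches on the basis of the past, and it finishes in bounded time.

An outcome determines weights $\alpha$, equal to 0 on idle steps and to $1/(mn_j)$ on counted steps of phase $j$. Let $\alpha^{<j}$ be $\alpha$ with all entries from phase $j$ onward set to 0. The outcome is *good* if the following hold for every $j$.

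- **(G1)** The number of counted steps in phase $j$ is within $\kappa n_j$ of $n_j$.
- **(G2)** If $a$ is played in phase $j$ after history $h$, then $\mathit{fVal}_{\theta^{>j}}(y_\lambda\otimes M(hao,\alpha^{<j}))\ge t-2\varepsilon$ for all $o$.

The *score* is $\varphi(\mathsf{Pay}_\alpha)$ on good outcomes and 0 otherwise.

**Step 1: sampling.** Take $n_0\ge J_0$. Play $\sigma$, let phase $j$ be piece $j$ of $\theta$, and count the steps selected by a sampler of rate $n_j/N_j$. If the sampler asks for more than $J$ runs, leave the rest of the phase idle.

The play is independent of the samplers' coins, so Proposition 2 applies conditionally on the play. By Markov's inequality, each of the following events has probability at most $\varepsilon$:

- some sampler asks for more than $J$ runs;
- some sampler selects a number of steps that violates (G1) (use item 3 with $x=\mathbf 1$);
- the distances between the matrices of the $m$ phases under the sampled weights and under $\theta$ sum to more than $\varepsilon$.

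Outside these events, (G2) holds too. Indeed, the action $a$ is allowed for $t$ by Lemma 1. Setting the elapsed weights of piece $j$ to zero, and dropping the rest of that piece by (2), costs at most its mass $\varepsilon$. Replacing the weights of the earlier pieces by $\alpha$ costs at most another $\varepsilon$.

Finally, apply item 3 to the rewards of the actual play. The payoff under the sampled weights differs from $\mathsf{Pay}_\theta$ by at most $\varepsilon_1$ in mean. So the expected score is at least $\mathbb E^\sigma[\varphi(\mathsf{Pay}_\theta)]-4\varepsilon$.

**Step 2: shortening.** We show that, at a further loss of $\varepsilon$, all idle stretches can be made of length at most $L$, where $L$ depends only on $P$, $m$ and $J$. By fixing its coins, we may assume that the tagged policy is deterministic.

The *type* of a word $u$ consists of $M(u,0)$ and the set of matrices $M(vao,0)$, where $va$ ranges over the prefixes of $u$ ending in an action and $o$ is arbitrary. There are finitely many types. Whether an outcome is good depends on an idle stretch only through its type.

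Condition on a tagged history at the start of an idle stretch. Let $T_u(s,s')$ be the probability that the actions of $u$, played from $s$, produce the observations of $u$ and lead to $s'$. The behaviour during the stretch is a finite decision tree, and the entries of $T_u$ sum to $|S|$ over its leaves $u$. The stretch has zero weight. So, by the Markov property, a leaf $u$ of type $d$ followed by a continuation $\pi$ contributes
$$\sum_{s,s'}c_{d,\pi}(s,s')\,T_u(s,s')$$
to the conditional expected score. Here $c_{d,\pi}(s,s')\in[0,1]$ is the current probability of $s$ times the expected score given $s$, $d$, $s'$ and $\pi$.

Let $\varepsilon_2=\varepsilon/(3m(J+1))$, and round all $c_{d,\pi}$ to a grid of mesh $\varepsilon_2/|S|$. This changes the value of every tree with continuations by at most $\varepsilon_2$. The rounded optimization problem is determined by the set of grid matrices available for each type. There are only finitely many such problems. Fix an $\varepsilon_2$-optimal finite tree for each, and let $L$ be the largest depth. Using the appropriate tree and continuations loses at most $3\varepsilon_2$. We do this for the $m(J+1)$ idle stretches in chronological order.

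**Step 3: restoring the guarantee.** Take $n_0\ge(J+1)L/\kappa$, and large enough for Proposition 1 with accuracy $\varepsilon$. In a good outcome, phase $j$ now has length within $2\kappa n_j$ of $n_j$, with at most $\kappa n_j$ idle steps. By (3),
$$\|\alpha-\theta'\|\le2\kappa m+\kappa\le\varepsilon .$$

Every action of a good outcome is allowed for $t-5\varepsilon$ under $\theta'$. To see this, start from (G2) at a step $k$ of phase $j$ and make three replacements, each costing at most $\varepsilon$.

- Replace $\alpha^{<j}$ by $\theta'$, using $\alpha^{<j}\le\alpha$ and $\|\alpha-\theta'\|\le\varepsilon$.
- Replace $\theta^{>j}$ by $\theta'^{>j}$, using Proposition 1.
- Replace $\theta'^{>j}$ by $\theta'_{\ge k+1}$, using (2). Phase $j$ overshoots piece $j$ of $\theta'$ by at most $2\kappa mn_j$ steps, whose mass is at most $2\kappa$.

Let $\sigma'$ follow the tagged policy until that policy finishes or proposes an action that is not allowed for $t-5\varepsilon$. From then on, $\sigma'$ plays arbitrary allowed actions. Proposition 1 gives $\mathit{fVal}_{\theta'}(y_\lambda)\ge t-\varepsilon$. So by Lemma 1, $\sigma'$ is well defined and guarantees $t-5\varepsilon$ on *every* play. It never deviates during a good outcome, so its expected utility is at least the expected score minus $\varepsilon$. The total loss is $6\varepsilon$. ∎

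*Proof of Theorem 1.* Fix $\varepsilon>0$. If $m$ is large, then all standard weights with sufficiently small $\theta_0$ are within $\varepsilon$ of $m$-step weights, whose piece lengths tend to infinity as $\theta_0\to0$. For averages, take $n_j=\lceil n/m\rceil$. For $\gamma=e^{-1/H}$, take $n_j=\lceil H/(m-j+1)\rceil$. After rescaling time by $H\to\infty$, the latter weights become a step density with values $(m-j+1)/m$ on intervals of length $1/(m-j+1)$. As $m\to\infty$, this density tends to $e^{-x}$ pointwise, and hence in $L^1$.

Changing the weights by $\varepsilon$ changes the payoff of every play by at most $\varepsilon$. Let $\theta'$ be standard with $\theta'_0$ small enough. Proposition 3 gives
$$\mathit{gVal}_{\theta'}(t-2\varepsilon-5/m)\ge\mathit{gVal}_\theta(t)-2\varepsilon-6/m$$
for all standard $\theta$ with $\theta_0$ small enough in terms of $\theta'$. Take the limit superior in $\theta$ and then the limit inferior in $\theta'$. Since $\varepsilon$ and $1/m$ can be arbitrarily small, the theorem follows. ∎

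## 6 Computing the Limit in MDPs

Let the state be observed, and let $\varphi(x)=x$ on $[0,1]$. We write $\mathit{gVal}_\theta(s,t)$ for the value from state $s$. Let $v(s)$ be the optimal expected mean payoff. Let $\mu(s)$ be the value of the mean-payoff game in which an adversary chooses among the successors of positive probability. List the distinct values of $\mu$ as $\mu_1<\dots<\mu_K$, and put $\mu_0=-\infty$.

**Safe Sub-MDPs.** Let $P_k$ have the states $S_k=\{s\mid\mu(s)\ge\mu_k\}$ and the actions that surely stay in $S_k$. Every state of $S_k$ has such an action. An *end component* is a strongly connected sub-MDP. Let $g_k(s)$ be the optimal mean payoff within the maximal end component of $P_k$ containing $s$, and 0 if there is none.

**The Surplus.** Put $D_1(s,t)=v(s)-t$ for $t\le\mu_1$. For $k\ge2$ and $\mu_{k-1}<t\le\mu_k$, let $D_k(s,t)$ be the value of the optimal stopping problem in $P_k$, started at $s$, in which stopping at $s'$ pays
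$$\psi(s')=\frac{g_k(s')-t}{g_k(s')-\mu_{k-1}}\;D_{k-1}(s',\mu_{k-1})\tag{4}$$
if $g_k(s')>t$, and 0 otherwise. Intuitively, the controller chooses an end component and builds a reserve there until the actions of $P_{k-1}$ become safe. The fraction in (4) is the weight that remains at that moment.

**Theorem 2.** *In a finite fully-observable MDP, let $\mu_{k-1}<t<\mu_k$ and $s\in S_k$. Then*
$$\lim_{\theta_0\to0}\mathit{gVal}_\theta(s,t)=t+D_k(s,t),$$
*which is convex and piecewise linear on this interval. For $t>\mu(s)$ the limit is $-\infty$. For rational data and $t\notin\{\mu_1,\dots,\mu_K\}$, the limit is computable in polynomial time given $\mu$, and comparing it with a rational number is in NP ∩ coNP.*

The proof is in Appendix C.

## 7 Discussion

The trade-off between a sure guarantee and expected payoff stabilizes in every finite POMDP, apart from countably many thresholds. Its limit is in general not the mean-payoff trade-off, because an accumulated reserve makes risky actions safe. For MDPs this effect is described exactly by (4).

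Theorem 1 gives no rate of convergence. No computable rate exists for general POMDPs, since even the unconstrained long-run value cannot be approximated [MHC03]. We do not know whether the set of exceptional thresholds is always finite.

# Technical Appendix

Auxiliary notation is local to each appendix.

## A Formal Proof of Proposition 1

We first show that strategies in a class of games with affine updates can be transferred between step sizes. We then encode future values as such a game.

**Arenas.** An *arena* has finitely many vertices, actions and edges. In each round, Max chooses an action, and Min chooses an edge from a nonempty set determined by the current vertex and the action. Each edge $e$ carries a $d\times d$ matrix $A_e$ and a vector $c_e\in\mathbb R^d$. We require that:

- the matrices $A_e$ generate a finite monoid;
- the last coordinate $\tau$ is a clock, meaning that $\tau(A_ex)=\tau(x)$ and $\tau(c_e)=1$.

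With *step size* $h$, the edge $e$ moves a position $x$ to $A_ex+hc_e$. A path $w$ then acts as $x\mapsto A_wx+hc_w$, where $A_{uv}=A_vA_u$ and $c_{uv}=A_vc_u+c_v$. Its *duration* is $h\,\mathit{len}(w)$ and its *rank* is the rank of $A_w$. Using Euclidean norms, fix $C\ge1$ with $\|A_w\|\le C$ and $|c_w|\le C\,\mathit{len}(w)$ for all $w$. In particular, an error in the position is amplified by a factor of at most $C$ over the entire remaining play.

Max *forces* a set $\Omega$ of paths from a vertex if he has a strategy under which every infinite path from that vertex has a prefix in $\Omega$. Given such a strategy, a *virtual path* is a consistent path with no proper prefix in $\Omega$.

A set $\mathcal C$ of paths is *scalable* if, for all $\varepsilon,T>0$, the following holds whenever $h$ and $h'$ are small enough. If Max forces a set $\Omega\subseteq\mathcal C$ of paths with $h\,\mathit{len}(w)\le T$, then from the same vertex he forces a path $w'$ such that some $w\in\Omega$ has the same end vertex, the same matrix, and $|h'c_{w'}-hc_w|\le\varepsilon$.

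**Lemma 2.** *In every arena, the set of all paths is scalable.*

### A.1 The induction

**Concatenation.** Suppose that the paths of $\mathcal C$ can be cut into at most $k$ segments, each from one of finitely many scalable sets. Suppose also that each cut, and the set used after it, is determined by the prefix read so far. Then $\mathcal C$ is scalable. Indeed, Max keeps a virtual path. His strategy forces the set of its continuations up to the next cut or to $\Omega$. He imitates this set with tolerance $\varepsilon/(Ck)$, appends the matching continuation to the virtual path, and repeats.

**Ranks.** Let $\mathcal C(R,k)$ be the set of paths with at most $k$ disjoint nonempty factors of rank at most $R$. We show by downward induction on $R$ that, in every arena of dimension $d$, all sets $\mathcal C(R,k)$ are scalable. For $R=d$ the paths have length at most $k$, and $w'=w$ works. The case $R=0$ is Lemma 2, since the clock makes every rank positive.

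Assume the claim for some $R\ge1$. Cut a path greedily into *epochs*, the shortest successive nonempty factors of rank at most $R$. Every nonempty factor of rank at most $R$ contains the last edge of an epoch. Thus a factor in which at most $k$ epochs end belongs to $\mathcal C(R,k)$.

For a matrix $A$ of rank $R$ in the monoid, let $\mathcal D_A$ be the set of paths all of whose proper prefixes $u$ satisfy $\operatorname{rank}(A_uA)=R$. Cut a path of $\mathcal C(R-1,k)$ each time the rank of the current part drops below $R$. This gives at most $k+1$ parts. Each part consists of its own first epoch $u\in\mathcal C(R,1)$, possibly incomplete, followed by a path of $\mathcal D_{A_u}$ if the part continues. By concatenation, it suffices to show that each $\mathcal D_A$ is scalable.

**A stopping game.** Fix $A$. Extend the vertices so that they record the matrix $A_w$ of the path so far, and for such a vertex $q$ write $B_q=A_wA$. Call $q$ *live* if $B_q$ has rank $R$. Redirect all edges leaving other vertices to a sink $\bot$. The paths from an initial vertex that avoid $\bot$ are exactly those of $\mathcal D_A$.

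Let $\Phi(q,x)\in[0,1]$ be 1-Lipschitz in $x$, and zero if $q=\bot$ or $\tau(x)\ge T$. Let $U_h(q,x)$ be the value of the game with step size $h$ in which Max may stop at any time and receive $\Phi$. Never stopping pays 0. This is effectively a finite game, and $U_h$ is $C$-Lipschitz in $x$. Min can keep $U_h$ from increasing. Max can keep it from decreasing, stopping as soon as $U_h=\Phi$.

**Claim 1.** *For every such $\Phi$ and every live $q_0$, the value $U_h(q_0,0)$ converges as $h\to0$.*

The claim implies that $\mathcal D_A$ is scalable. Given $\Omega$, let $\Phi(q,x)$ be the maximum of $(1-|x-hc_w|)^+$ over the paths $w\in\Omega$ ending in $q$, or 0 if there are none. For bounded durations, these functions are 1-Lipschitz and supported in a fixed ball. They thus form a totally bounded family in the supremum norm. Since $U_h$ is 1-Lipschitz in $\Phi$, the convergence is uniform over this family. If Max forces $\Omega$, then $U_h(q_0,0)=1$. So $U_{h'}(q_0,0)\ge1-\varepsilon$ for small $h,h'$, as required.

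### A.2 Pumping

Given $\varepsilon,\rho_0>0$, call a path $w$ *closed* if its duration at step size $h$ is at least $\rho_0$ and it ends with a complete epoch of length at most $\varepsilon\,\mathit{len}(w)$.

**Claim 2.** *For all $\varepsilon\in(0,1)$ and $\rho>0$ there is $\rho_0>0$ such that the following holds if $h$ is small and $h/h'$ is large. Let Max force a set $\Omega$ of paths of duration at most $T$ that have no closed proper prefix. Then he forces a path $w'$ for which there are $w\in\Omega$ with the same end vertex and $\kappa\in[h'/h,1]$ satisfying*
$$|h'c_{w'}-\kappa hc_w|\le\varepsilon\kappa h\,\mathit{len}(w),\qquad\text{and }\ \kappa=1\text{ if }h\,\mathit{len}(w)>\rho .$$

*Proof.* Let $\varepsilon_1=\varepsilon/(10C^2)$, and partition the ball of radius $C$ into finitely many cells of diameter at most $\varepsilon_1$. The *shape* of an integer $n$ is the set of pairs (end vertex of $u$, cell of $c_u/n$) over virtual paths $u$ of length $n$. Let $I$ be the number of possible shapes, and put $\rho_0=\rho\,4^{-I}/2$.

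Among the lengths $4^j\lceil\rho_0/h\rceil$, $0\le j\le I$, two have the same shape. Call them $n$ and $\Lambda n$. For small $h$,
$$4\le\Lambda\le4^I,\qquad \rho_0\le hn\le h\Lambda n\le\rho .$$
If $h/h'$ is large, it equals $\Lambda'^{\,\ell}$ for an integer $\ell$ and some $\Lambda'\in[(1-\varepsilon_1)\Lambda,\Lambda]$.

Max maintains a factor $\kappa$ and a virtual path $u$ with the same end vertex as the real path $w'$. He stops whenever $u\in\Omega$. Initially $\kappa=h'/h$, and he follows his strategy for $n$ steps with $u=w'$. Then he repeats the following $\ell$ times.

1. Advance $u$ to length $\Lambda n$, or to $\Omega$ if that comes first. Use the induction hypothesis with step sizes $h$ and $h'/\kappa\le h$ and tolerance $\varepsilon_1\rho_0$.
2. Replace $u$ by a virtual path of length $n$ with the same end vertex and cell. Multiply $\kappa$ by $\Lambda'$.

Now $\kappa=1$, and he advances $u$ into $\Omega$ in the same way. Only this last advance can make the duration of $u$ exceed $\rho$.

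The induction hypothesis applies to every advance. An epoch that ends after time $n$, but before the last edge of a virtual path, is longer than $\varepsilon\rho_0/h$. So at most $T/(\varepsilon\rho_0)+1$ epochs end during an advance.

It remains to bound $h'c_{w'}-\kappa hc_u$, which is zero up to time $n$. An advance adds an error of at most $\varepsilon_1\kappa hn$. A replacement adds at most $(1+C)\varepsilon_1\kappa h\Lambda n$, which is at most $2(1+C)\varepsilon_1\kappa hn$ in terms of the new $\kappa$. The factor $\kappa$ at least doubles in each repetition, and each error is amplified by at most $C$. So the total error is at most $10C^2\varepsilon_1\kappa hn\le\varepsilon\kappa h\,\mathit{len}(u)$. ∎

### A.3 Proof of Claim 1

**Closed paths are almost translations.** Let $w=uf$ be a closed path from a live vertex $q$ to a live vertex $q'$, with last epoch $f$. We have $B_{q'}=A_fA_uB_q$ and $\operatorname{rank}A_f\le R=\operatorname{rank}B_{q'}$. So $A_f$ and $B_{q'}$ have the same image, and $c_w=A_fc_u+c_f$ is within $|c_f|$ of that image. Let $\xi=B_{q'}^+hc_w$, where $B_{q'}^+$ is the pseudoinverse. Then
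$$|B_{q'}\xi-hc_w|\le C\varepsilon h\,\mathit{len}(w).\tag{5}$$
Since $\tau(B_{q'}\xi)=\tau(\xi)$, the number $\tau(\xi)$ is within a factor $1\pm C\varepsilon$ of the duration of $w$. For $\varepsilon\le1/(2C)$, the vector $\xi$ therefore lies in the convex cone
$$\mathcal K=\{X\mid |X|\le C_1\tau(X)\},\qquad C_1=2C\max_{q\text{ live}}\|B_q^+\| .$$

**Doubling the variables.** Suppose that Claim 1 fails. By Arzelà–Ascoli, there are $h_i,h_i'\to0$ with $h_i/h_i'\to\infty$ such that $U_{h_i}\to U$ and $U_{h'_i}\to V$ locally uniformly, and $U(q_0,0)-V(q_0,0)=4\beta>0$. Write $\bar U(q,X)=U(q,B_qX)$ and $\bar V(q,X)=V(q,B_qX)$. Put $\eta=\beta/(2T+4)$ and $\nu=\beta^2/(2C^2)$. Let $(q^*,X,X')$ maximize
$$\bar U(q,X)-\bar V(q,X')-\frac{|X-X'|^2}{2\nu}+\eta\,\tau(X+X')$$
over live $q$ and $X,X'\in\mathcal K\cap\{\tau\le T+2\}$. Put $U^*=\bar U(q^*,X)$, $V^*=\bar V(q^*,X')$ and $p=(X-X')/\nu$. The maximum is at least $4\beta$, so
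$$U^*-V^*\ge3\beta,\qquad C|X-X'|\le\beta,\qquad\tau(X)<T .$$
For live $q$, and $\xi,\xi'\in\mathcal K$ that keep both clocks at most $T+2$, maximality gives
$$[\bar U(q,X+\xi)-U^*]-[\bar V(q,X'+\xi')-V^*]\le p\cdot(\xi-\xi')+\frac{|\xi-\xi'|^2}{2\nu}-\eta\,\tau(\xi+\xi').\tag{6}$$

Call a live $q$ *neutral* if $\bar U(q,X)=U^*$ and $\bar V(q,X')=V^*$. By (6) with $\xi=\xi'=0$, there is $g>0$ such that every other live vertex satisfies
$$\bar U(q,X)\le U^*-g\quad\text{or}\quad\bar V(q,X')\ge V^*+g.\tag{7}$$

Below, the constants in $O(\cdot)$ depend only on the objects fixed so far. We choose $\varepsilon$ and $\rho$ small, then $\rho_0$ by Claim 2, and finally $h=h_i$ and $h'=h_i'$ with $i$ large. Terms $o(1)$ tend to zero as $i\to\infty$, uniformly over the iterations below.

**The coupling.** Start a *real* game with step size $h'$ from $(q^*,B_{q^*}X')$, in which Min plays optimally. Throughout this game, $U_{h'}\le V^*+o(1)$. We maintain a vector $\Xi\in\mathcal K$, initially 0, and the following invariant:

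- the current vertex $q$ is neutral;
- $p\cdot\Xi\ge0$ and $\tau(\Xi)<\rho$;
- the real position is within $O(\varepsilon)\tau(\Xi)$ of $B_q(X'+\Xi)$.

In each iteration, start a fresh game with step size $h$ from $(q,B_qX)$. Let Max play optimally there until he stops or the path is closed. He keeps $U_h\ge U^*-o(1)>0$, so the path avoids $\bot$ and the clock stays below $T$. In the real game he imitates this strategy by Claim 2. This yields $w$, $w'$, $\kappa$ and a common end vertex $q'$.

Suppose that the optimal strategy stops at $w$. Then $\Phi(q',B_{q'}X+hc_w)\ge U^*-o(1)$. Since $(1-\kappa)h|c_w|\le C\rho$, the real position is within $\beta+O(\varepsilon+\rho)$ of this point. But $\Phi\le V^*+o(1)$ at the real position, contradicting $U^*-V^*\ge3\beta$.

Hence $w$ is closed. Also $q'$ is live, because Max would stop at any other vertex. Take $\xi$ from (5), and let $\Xi'=\Xi+\kappa\xi$. By (5) and Claim 2,
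$$|h'c_{w'}-B_{q'}\kappa\xi|=O(\varepsilon)\,\tau(\kappa\xi).$$
Each such error is amplified by at most $C$ over all later iterations together. So the last item of the invariant holds for $q'$ and $\Xi'$, with a constant independent of the number of iterations. Consequently,
$$\bar U(q',X+\xi)\ge U^*-O(\varepsilon)\tau(\xi)-o(1),\qquad \bar V(q',X'+\Xi')\le V^*+O(\varepsilon)\tau(\Xi')+o(1).\tag{8}$$
Both clocks here are at most $T+2$, since $\tau(X)+h\,\mathit{len}(w)<T$ and $\varepsilon,\rho$ are small.

Suppose that the duration of $w$ exceeds $\rho$. Then $\kappa=1$. Applying (6) to the pair $(\xi,\Xi+\xi)$, and using (8) and $p\cdot\Xi\ge0$, gives
$$(\eta-O(\varepsilon+\rho))\,\tau(\Xi+\xi)\le o(1).$$
This contradicts $\tau(\xi)\ge\rho/2$.

So the duration is at most $\rho$, and $|\xi|,|\Xi'|=O(\rho)$. By (7) and (8), $q'$ is neutral. Applying (6) to $(\xi,0)$ gives
$$p\cdot\xi\ge(\eta-O(\varepsilon+\rho))\,\tau(\xi)-o(1)\ge0,$$
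because $\tau(\xi)\ge\rho_0/2$. Thus $p\cdot\Xi'\ge0$. Applying (6) to $(0,\Xi')$ now gives $(\eta-O(\varepsilon+\rho))\,\tau(\Xi')\le o(1)$, so $\tau(\Xi')<\rho$.

The invariant therefore holds forever. But every iteration increases $\tau(\Xi)$ by at least $(h'/h)\rho_0/2$, which is impossible. This proves Claim 1 and Lemma 2. ∎

### A.4 From arenas to future values

Take the nonempty sets $B\subseteq S$ as vertices, with one coordinate per state and a clock. After Max chooses $a$, Min chooses $o$ with $B'=\Delta(B,ao)\ne\emptyset$. Min also chooses a map $f:S\to S$ such that $f(s')\in B$ and $\delta(s'|f(s'),a)>0$ for all $s'\in B'$. The new vertex is $B'$, and the update is
$$x'(s')=x(f(s'))+h\,r(f(s'),a).$$
The matrices only copy coordinates, so they generate a finite monoid.

Assume $y\not\equiv\infty$, since otherwise there is nothing to prove. Start from $B=\{s\mid y(s)<\infty\}$ with $x=y$ on $B$. Use step size $\theta_k$ in round $k$, and pay the minimum of $x$ over the current vertex at any fixed time after the weights are exhausted. By monotonicity, Min does best by choosing cheapest predecessors. So by (1), the value of this game is $\mathit{fVal}_\theta(y)$.

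Take an optimal strategy for $\theta^{>j}$. Imitate it piece by piece with the step sizes of $\theta'^{>j}$, using Lemma 2 with tolerance $\varepsilon_1$. The final vertex is the same, and the final position differs by at most $Cm\varepsilon_1$. By the clock coordinate, the imitation of each piece has the length of the corresponding piece of $\theta'$, up to a factor $1\pm m\varepsilon_1$. By (3), the weights used are within $m^2\varepsilon_1$ of $\theta'^{>j}$. Further rounds of weight zero cannot lower the minimum. Hence the imitating strategy secures
$$\mathit{fVal}_{\theta^{>j}}(y)-(Cm+m^2)\varepsilon_1$$
under $\theta'^{>j}$. Taking $\varepsilon_1$ small proves Proposition 1. ∎

## B Formal Proof of Proposition 2

Add an isolated state to $S$ that reads every letter by a self-loop and earns $x_k$ at position $k$. Item 3 then becomes a case of item 2, provided that we allow rewards in $[0,1]$ that depend on the position. Our samplers never inspect rewards, so we prove items 1 and 2 in this generality.

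**The induction.** The *rank* of a word $w$ is the number of distinct sets $\Delta(B,w)$, $B\subseteq S$. It is at most the rank of any factor of $w$. Define $\mathcal C(R,k)$ and epochs for words as in Section A.1. Call a class of words *samplable* if the proposition holds with items 1 and 2 restricted to that class. The sampler must still have rate $p$ on all words. We show by downward induction on $R$ that all $\mathcal C(R,k)$ are samplable. The case $R=0$ is the proposition.

For $R=2^{|S|}$ the words have length at most $k$. Select everything with probability $p$, and otherwise nothing. The expected error is at most $2k$, which is at most $\varepsilon N$ if $J\ge2k/\varepsilon$.

Assume the claim for $R$. A word of $\mathcal C(R-1,k)$ splits greedily into at most $k+1$ parts, each of which lies in $\mathcal C(R-1,0)$ once its last letter is deleted. Run a fresh sampler on each part. Each last letter adds at most one run and at most 2 to the expected error. So it suffices to treat words in $\mathcal C(R-1,0)$, all of whose nonempty factors have rank at least $R$. For $\varepsilon<1$ we will achieve error $O(\varepsilon N)$, with a constant depending only on $|S|$.

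**The sampler.** Put $\Lambda=e^{1/\varepsilon}$, $\eta=\varepsilon^2/\Lambda$ and $\ell_0=\eta pN$. Let $J'\ge1$ be the constant for the class $\mathcal C(R,\lceil\Lambda/\varepsilon\rceil+1)$ and accuracy $\varepsilon/\Lambda$. Let $J=4J'/\eta$, so that $\ell_0\ge J'$.

Group the epochs into *blocks*. A block closes at the end of an epoch $f$ as soon as its length $\ell$ satisfies $\ell\ge\ell_0$ and $\mathit{len}(f)\le\varepsilon\ell$. Thus
$$w=u_1f_1\cdots u_nf_n\,u_{n+1},$$
where $f_i$ is the closing epoch of block $i$ and $u_{n+1}$ is the unfinished block. Let $\ell_i$ be the length of block $i$.

Draw $U$ uniformly from $[0,1]$. Put $b_0=0$ and $b_j=\ell_0\Lambda^{j-1+U}$ for $j\ge1$. *Band $j$* of a block consists of the positions whose index within the block lies in $(b_j,b_{j+1}]$. When a band begins, *activate* it independently with probability
$$\pi_0=p,\qquad \pi_j=\min\{1,\ b_j/(\eta N)\}\ge p\quad(j\ge1).$$
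In an active band 0, select all positions. In an active band $j\ge1$, run the sampler from the induction hypothesis with rate $p/\pi_j$ and length bound $b_{j+1}$. Select nothing in inactive bands. This procedure is online and has rate $p$.

The induction hypothesis applies to each band $j\ge1$. First, $(p/\pi_j)b_{j+1}\ge\ell_0\ge J'$. Second, an epoch that ends in the band without closing the block is longer than $\varepsilon b_j$. So at most $\Lambda/\varepsilon+1$ epochs end in the band.

**Number of runs.** In a block of length $\ell$, the numbers $b_j<\ell$ sum to at most $2\ell$. Hence the expected number of active bands is at most
$$p(N/\ell_0+1)+2/\eta\le4/\eta .$$
Each contributes at most $J'$ runs in expectation. This proves item 1.

**Reduction to one weight per block.** Let $\alpha^1$ equal $1/\pi_j$ on each active band $j$, and 0 on inactive bands. Errors add over the factors of a min-plus product, so
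$$\mathbb E\|M(w,\chi/p)-M(w,\alpha^1)\|\le\mathbb E\sum_{\text{bands with }j\ge1}\frac\varepsilon\Lambda\, b_{j+1}\le2\varepsilon N .$$

Let $\omega_i$ be the value of $\alpha^1$ on the last band of block $i$, with $\omega_i=1$ for an empty block. Let $\alpha^2$ equal $\omega_i$ on $u_i$ and 0 on $f_i$. Let $\alpha^3$ equal 1 on $u_i$ and 0 on $f_i$. Then $\|\alpha^3-\mathbf 1\|\le\varepsilon N$.

The weights $\alpha^1$ and $\alpha^2$ can differ only on the closing epochs and on bands that are not last in their block. The largest $b_j<\ell_i$ is at most $\ell_i\Lambda^{-U'}$ for some $U'$ uniform on $[0,1]$. Its mean is therefore at most $\ell_i/\ln\Lambda=\varepsilon\ell_i$. So the expected number of these positions is at most $2\varepsilon N$. Given $U$, both weights have mean at most 1 at each position. Hence $\mathbb E\|\alpha^1-\alpha^2\|\le4\varepsilon N$.

It remains to compare $M(w,\alpha^2)$ with $M(w,\alpha^3)$. Condition on $U$. The $\omega_i$ are independent with mean 1. If the last band of block $i$ has activation probability $\pi<1$, then $\ell_i/\pi\le\Lambda\eta N=\varepsilon^2N$. If $\pi=1$, then $\omega_i$ is constant. Therefore
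$$\sum_i\ell_i^2\operatorname{Var}(\omega_i)\le\varepsilon^2N^2.\tag{9}$$

**Controlling all hidden paths.** Let $\mathcal R_i=\{\Delta(B,f_i)\mid B\subseteq S\}$. This family has exactly $R$ members and is closed under unions. The map $X\mapsto\Delta(X,u_if_i)$ sends $\mathcal R_{i-1}$ onto $\mathcal R_i$, since $f_{i-1}u_if_i$ has rank at least $R$. It is thus a bijection that preserves unions, and so an isomorphism for inclusion. Use these maps to identify all $\mathcal R_i$ with one family $\mathcal R$.

For $2\le i\le n$, let $c_i(X,Y)$ be the least total reward of a path that reads $u_i$ from a state of $X\in\mathcal R_{i-1}$ to a state $s$ with $\Delta(\{s\},f_i)=Y$. For a fixed matrix entry, define $c_1$ and $c_{n+1}$ in the same way, using its prescribed first and last state. The $f_i$ have weight zero. So this entry of $M(w,\alpha^2)$ equals
$$\min_{X_1,\dots,X_n}\ \sum_{i=1}^{n+1}\omega_i\,c_i(X_{i-1},X_i),$$
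where the minimum is over sequences for which all $c_i$ are finite. The entry of $M(w,\alpha^3)$ is the same minimum with all $\omega_i=1$. Finite values of $c_i$ lie in $[0,\ell_i]$.

If $c_i(X,Y)$ is finite, then $Y\subseteq\Delta(X,u_if_i)$. So every sequence in the minimum is nonincreasing in $\mathcal R$, and changes at most $|S|$ times. Apart from at most $|S|+2$ terms, its sum consists of at most one interval of terms $c_i(X,X)$ for each $X\in\mathcal R$. Reading infinite values $c_i(X,X)$ as 0, we get
$$\|M(w,\alpha^2)-M(w,\alpha^3)\|\le(|S|+2)\max_i|\omega_i-1|\ell_i+2\sum_{X\in\mathcal R}\max_{k\le n}\Bigl|\sum_{i=2}^k(\omega_i-1)c_i(X,X)\Bigr| .$$
By (9) and Doob's $L^2$ inequality, the right side has mean at most $(|S|+2+4R)\varepsilon N$. This proves item 2. ∎

## C Formal Proof of Theorem 2

**Standard facts.** Let $\mathit{fVal}_\gamma(s)$ be the optimal normalized discounted worst-case value from $s$. It is attained by a policy and tends to $\mu(s)$ as $\gamma\to1$. The values $\mu(s)$ are computable in polynomial time with an oracle in NP ∩ coNP [ZP96]. From [Put05, dA97] we use the following.

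- Optimal normalized discounted expected payoffs tend to $v$. A stationary policy attains $v$, and under it the running average converges almost surely to the value of $v$ on the recurrent class reached.
- In a maximal end component, a policy that stays inside attains its optimal mean payoff almost surely.
- By linear programming duality, there is $b:S_k\to\mathbb R$ such that every action of $P_k$ satisfies
$$r(s,a)-g_k(s)\le b(s)-\sum_{s'}\delta(s'|s,a)\,b(s').\tag{10}$$

**Properties of the surplus.** The function $D_k(\cdot,t)$ is nonnegative and *superharmonic* in $P_k$, meaning that no action increases its expectation. For $k=1$ this holds because $v$ is superharmonic and $v\ge\mu_1$. For $k\ge2$, it is the least superharmonic majorant of $\psi$. In particular, it is constant on end components of $P_k$.

For $k\ge2$, the value $D_k(s,t)$ is a maximum, over finitely many stationary rules, of nonnegative combinations of the numbers $\psi(s')$. So it is convex, piecewise linear and continuous in $t$. It is computed by a linear program. Each level $k$ multiplies the common denominator by a number of polynomial bit size, so all levels together take polynomial time. This gives the complexity claims.

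By Theorem 1 and continuity, it suffices to prove the formula for discounted weights. The case $t>\mu(s)$ follows from $\mathit{fVal}_\gamma(s)\to\mu(s)$. As in [CNP+17], we track the remaining threshold. With $r_i=r(s_i,a_i)$, put
$$\mathit{rem}_i=\gamma^{-i}\Bigl(t-\sum_{l<i}\theta_lr_l\Bigr).$$
Then $\mathsf{Pay}_\theta-t$ equals $\gamma^i$ times the difference between the normalized payoff from step $i$ and $\mathit{rem}_i$. Under a policy that guarantees $t$, the continuation from step $i$ guarantees $\mathit{rem}_i$, so $\mathit{rem}_i\le\mathit{fVal}_\gamma(s_i)$.

**Upper bound.** We show by induction on $k$ that $\limsup\mathit{gVal}_\theta(s,t)\le t+D_k(s,t)$ for $\mu_{k-1}<t\le\mu_k$, including the right endpoint. For $k=1$, drop the constraint.

Let $k\ge2$, $y\in(\mu_{k-1},t)$ and $D=D_{k-1}(\cdot,\mu_{k-1})$. Fix a policy that guarantees $t$, and let $\tau$ be the first $i$ with $\mathit{rem}_i\le y$. For $i<\tau$ and $\gamma$ near 1, we have $\mathit{rem}_{i+1}\ge y-(1-\gamma)$ whichever successor occurs. Thus only actions of $P_k$ are used before $\tau$, and $\mathit{rem}_\tau\ge\mu_{k-1}$. If $\tau=\infty$, then $\mathit{rem}_i$ stays bounded and the payoff is exactly $t$. By induction,
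$$\mathbb E[\mathsf{Pay}_\theta]-t\le\mathbb E\bigl[\gamma^\tau D(s_\tau)\mathbf 1_{\tau<\infty}\bigr]+o(1).\tag{11}$$

Write $G_i=g_k(s_i)$ and $Z=\bigl(\sum_{i<\tau}\theta_i(r_i-G_i)\bigr)^+$. By (10) and summation by parts, the sum is at most $O(1-\gamma)$ plus a stopped martingale of variance $O(1-\gamma)$. So $\mathbb E Z=o(1)$, uniformly over policies.

For $i<\tau$ let $\pi_i=\theta_i(G_i-y)^+/(t-y)$, truncating the sequence once its sum reaches 1. Put $\pi_i=0$ for $i\ge\tau$. If $\tau<\infty$, then $\sum_{i<\tau}\theta_i(r_i-y)\ge t-y$, and so $\sum_i\pi_i\ge1-Z/(t-y)$. Also,
$$1-\gamma^\tau=\sum_{i<\tau}\theta_i\ge\sum_{i:\,\pi_i>0}\pi_i\,\frac{t-y}{G_i-y}.$$
Let $c_i=(G_i-t)/(G_i-y)$ if $G_i>t$, and $c_i=0$ otherwise. The last two bounds give
$$\gamma^\tau\le\frac Z{t-y}+\sum_i\pi_ic_i .$$
The process $D(s_i)$ is a nonnegative supermartingale up to $\tau$, and $\pi_ic_i$ is known at time $i$. Hence the right side of (11) is at most $\mathbb E\sum_i\pi_ic_iD(s_i)+o(1)$. This expectation is the reward of a randomized stopping rule in $P_k$ that stops at time $i$ with probability $\pi_i$. As $y\downarrow\mu_{k-1}$, its stopping reward tends to $\psi$. The upper bound follows.

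**Lower bound.** We again use induction on $k$. Let $\mu_{k-1}<t<t^+<\mu_k$. While playing in $P_k$, use the following safeguard: if $\mathit{rem}_i$ exceeds $t^+$, switch to a worst-case optimal policy. At that moment $\mathit{rem}_i\le t^+/\gamma<\mathit{fVal}_\gamma(s_i)$ for $\gamma$ near 1, so the guarantee is kept. A play on which $\mathit{rem}_i\le t^+$ forever also earns at least $t$.

Suppose that the running average of the rewards converges to $g>t$. Summation by parts shows that, for each fixed $c>0$,
$$\mathit{rem}_i=g-(g-t)\gamma^{-i}+o(1)\quad\text{uniformly over }\gamma^i\ge c.\tag{12}$$
So for $\gamma$ near 1 the safeguard is not triggered while $\gamma^i\ge c$.

For $k=1$, play a stationary mean-payoff optimal policy with the safeguard. The limiting average of that policy is almost surely at least $\mu_1>t$. By (12), the expected payoff is at least $v(s)-c-o(1)$ for every $c>0$.

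For $k\ge2$, fix $y\in(\mu_{k-2},\mu_{k-1})$. Follow a near-optimal rule for the stopping problem that stops in bounded time, say at $s'$. If $g=g_k(s')\le t$, switch to a worst-case optimal policy, which gives a nonnegative surplus. Otherwise, play optimally inside the maximal end component of $s'$, with the safeguard, until $\mathit{rem}_i\le y$. Then switch to a near-optimal policy for the threshold $y$, which keeps the guarantee.

By (12), the weight $\gamma^i$ at this last switch tends in probability to $(g-t)/(g-y)$. The function $D_{k-1}(\cdot,y)$ is constant on the end component. So, by induction, the expected surplus given $s'$ is at least
$$\frac{g-t}{g-y}\,D_{k-1}(s',y)-o(1).$$
Letting $\gamma\to1$ and then $y\uparrow\mu_{k-1}$ gives $\psi(s')$. This proves the lower bound and Theorem 2. ∎
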